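# Counting the LARS Steps of CompAdaGrad: Tight Bounds for Diagonal-Plus-Low-Rank Lasso Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

CompAdaGrad uses full-matrix regularization on a $k$-dimensional subspace of $\mathbb R^n$ and diagonal regularization on the complement. Its $\ell_1$ update is computed by LARS, and its cost per round was announced as linear in $n$. Each LARS step is cheap, but the number of steps was not analyzed. We show that for fixed $k$, the worst case over subspaces and loss sequences is $\Theta(n^{2k+1})$ steps in one round. For the randomized Hadamard subspace used by the method, it is $\Omega(n^{2k-5})$ with high probability. More generally, the longest Lasso path with a diagonal-plus-rank-$r$ Gram matrix has $(\Theta(n/r))^{r+1}$ segments, even when the condition number is bounded by any constant greater than one. It follows that the longest elastic net path with $m$ samples and $n$ features has $(\Theta(n/m))^m$ segments. Finally, we show that replacing LARS by prune-and-search gives a linear cost for fixed $k$.

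## 1 Introduction

Online learners often use an $\ell_1$ penalty to keep a high-dimensional predictor sparse. For an adaptive method such as AdaGrad (Duchi et al., 2011), each round then requires solving a Lasso problem whose Gram matrix is the current preconditioner. A diagonal preconditioner reduces this problem to soft thresholding. A full one gives a general Lasso problem.

Mehta et al. (2016) proposed CompAdaGrad as a compromise, with a cost per round intended to be linear in the dimension. For the $\ell_1$ penalty they follow the solution path with LARS (Efron et al., 2004), and they use the structure of the preconditioner to speed up the work inside each step. The total cost also depends on the number of linear segments in the path.

For unrestricted matrices this number is understood. Gärtner et al. (2012) constructed exponentially long paths for support vector machines, and Mairal and Yu (2012) found the exact worst case for the Lasso. Li and Singer (2018) showed that random perturbation makes the length polynomial. These results do not determine the worst case when the matrix differs from a diagonal one by a term of small rank.

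How long can such a path be? We find that each unit of rank multiplies the worst case by a factor of order $n$. Each dimension of CompAdaGrad's subspace multiplies it by a factor of order $n^2$, so a one-dimensional subspace can already require $\Theta(n^3)$ steps.

One might hope that some further feature of the problem rules out these examples. We examine three.

1. *Conditioning.* For general diagonal-plus-low-rank matrices, the exponent is unchanged arbitrarily close to the identity.
2. *Reachability.* CompAdaGrad builds its matrix from past gradients. Our examples occur in actual runs on hinge losses, for every positive setting of the parameters.
3. *Randomness.* For fixed $k$, drawing the subspace as Mehta et al. do lowers the exponent by at most six.

Our constructions borrow two ideas. Composing sawtooth functions is the standard way to give a ReLU network many linear pieces (Montúfar et al., 2014; Telgarsky, 2016). Separating scales makes a symmetric system behave like a feedforward one, as in Xie and Seung (2003) and Mairal and Yu (2012). The work here is to obtain one layer from each unit of rank, and two from each row of the compression.

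Section 2 sets up the problem. Section 3 states the bounds, and Section 4 gives the linear-time update. The proofs are in the appendix.

## 2 Lasso Paths: Diagonal, Full, and In Between

**Notation.** We write $a_+=\max(a,0)$, $e_j$ for a coordinate vector, and $1_T$ for the indicator vector of a set $T$. Matrix norms are spectral norms.

**The Lasso path.** For $A\succ0$, $c\in\mathbb R^n$ and $\lambda>0$, let
$$x(\lambda)=\arg\min_x\ \tfrac12x^TAx-\langle c,x\rangle+\lambda\|x\|_1 .$$
This point is characterized by
$$(c-Ax)_i=\lambda\,\mathrm{sign}(x_i)\ \text{ if }x_i\ne0,\qquad |(c-Ax)_i|\le\lambda\ \text{ if }x_i=0. \tag{1}$$
For a fixed sign vector these conditions are convex in $(x,\lambda)$. Each sign vector therefore occurs on an interval of $\lambda$, on which $x(\lambda)$ is affine. The intervals of positive length are the *segments*, and $\mathrm{seg}(A,c)$ is their number. LARS, in the version that solves the Lasso, traverses them one at a time as $\lambda$ decreases.

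A sign vector is *strict* if it occurs with all inequalities in (1) strict. A strict sign vector gives a segment and survives small perturbations of $(A,c)$.

**CompAdaGrad.** Let $\Pi\in\mathbb R^{k\times n}$ have rank $k$, and let $P^\perp$ project onto its kernel. With gradients $g_s$ and $G_t=\sum_{s\le t}g_sg_s^T$, the preconditioner is
$$A_t=\Pi^TK_t\Pi+P^\perp D_tP^\perp, \tag{2}$$
where
$$K_t=(\Pi G_t\Pi^T+\delta_rI)^{1/2},\qquad D_t=\tau\big(\mathrm{diag}(P^\perp G_tP^\perp)^{1/2}+\delta_cI\big).$$
With learning rate $\eta$ and regularizer $\lambda_0\|x\|_1$, the next iterate is $x(\eta\lambda_0)$ for $A=A_t$ and $c=A_tx_t-\eta g_t$.

We take $x_1=0$ and fix arbitrary positive values of $\eta,\lambda_0,\tau,\delta_r,\delta_c$. Let $\mathrm{steps}(\Pi)$ be the largest number of segments traversed in one round, over all loss sequences. As in Mehta et al., the adversary may know $\Pi$.

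**The SRHT.** For $n$ a power of two, the subsampled randomized Hadamard transform (SRHT) consists of $k$ random distinct rows of the Walsh–Hadamard matrix, rescaled and with random column signs.

## 3 Path Length Bounds

A diagonal matrix gives at most $n+1$ segments. The other extreme is the following.

**Theorem 1** (Mairal and Yu, 2012). *The maximum of $\mathrm{seg}(A,c)$ over all $A\succ0$ and $c$ is $(3^n+1)/2$.*

A count of cells in a hyperplane arrangement connects the two cases.

**Theorem 2.** *Let $A=D+W\succ0$, with $D$ positive diagonal and $\mathrm{rank}\,W\le r<n$. For every $c$,*
$$\mathrm{seg}(A,c)\ \le\ \frac12\Big(1+\sum_{i=0}^{r+1}2^i\binom ni\Big)\ \le\ \Big(\frac{2en}{r+1}\Big)^{r+1}. \tag{3}$$

The first bound equals $n+1$ at $r=0$ and $(3^n+1)/2$ at $r=n-1$. It counts the cells of an entire $(r+1)$-dimensional arrangement, while the path is a single curve. Nevertheless, its order is correct.

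**Theorem 3.** *(a) Let $r\ge0$ and $s,N\ge1$ be integers with $n\ge(r+1+rs^2)N$. There are $X\in\mathbb R^{r\times n}$ with $\|X\|^2<6/s$ and $c\in\mathbb R^n$ such that $(I+X^TX,\,c)$ has at least $N^{r+1}$ strict sign vectors.*

*(b) For $r=1$ the first bound in (3), which is $n^2+1$, is attained.*

Taking $s=1$ gives at least $\big(n/(4r+4)\big)^{r+1}$ segments. A larger constant $s$ brings the condition number as close to one as desired.

The same construction applies to the elastic net (Zou and Hastie, 2005).

**Corollary 4.** *Fix $\lambda_2>0$ and $1\le m\le n$. Over all $X\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, the largest number of segments in the solution path of*
$$\tfrac12\|y-Xx\|_2^2+\tfrac{\lambda_2}2\|x\|_2^2+\lambda\|x\|_1$$
*lies between $(n/4m)^m$ and $(2en/m)^m$.*

We now return to CompAdaGrad. The matrix (2) differs from $D_t$ by rank at most $2k$, because the projector acts on both sides of $D_t$. The difference has a special form, but all of its rank can be used.

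**Theorem 5.** *If $2k<n$, every $\Pi$ satisfies $\mathrm{steps}(\Pi)\le\big(2en/(2k+1)\big)^{2k+1}$. If $N\ge1$ is an integer and $n\ge(4k+2)N+6k$, some $\Pi$ satisfies $\mathrm{steps}(\Pi)\ge N^{2k+1}$.*

The next result concerns subspaces that we do not choose.

**Theorem 6.** *(a) Every $\Pi$ of rank $k$ satisfies $\mathrm{steps}(\Pi)\ge2^{\lfloor k/4\rfloor}$.*

*(b) Let $\Pi$ be an SRHT with $4\le k\le\log_2n-4$. With probability at least $1-2^{k-1}/n$,*
$$\mathrm{steps}(\Pi)\ \ge\ \big(n/2^{k+3}\big)^{2k-5}.$$

The polynomial lower bounds share one mechanism. The coordinates are arranged in levels. As the $N$ coordinates of one level switch in turn, they drive the next level back and forth $N$ times. Other coordinates stay active throughout and cancel the direct effect of $\lambda$ on the deeper levels. In CompAdaGrad, each usable direction of the subspace carries two levels, one with diagonal entries $1$ and one with diagonal entries $2$.

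These are worst-case statements. The examples use widely separated scales and may take many rounds to reach. We make no claim about typical data.

## 4 Computations

CompAdaGrad needs only the endpoint of the path, and this can be found directly.

**Theorem 7.** *Fix $r$. Let $A=D+W\succ0$, with $D$ positive diagonal and $W$ given in factored form with rank at most $r$. Then $x(\lambda)$ can be computed exactly with $O(n)$ arithmetic operations, comparisons and square roots, and one eigendecomposition of order at most $r$.*

For $W\succeq0$ this is essentially due to Megiddo and Tamir (1993). Becker et al. (2019) reduce such proximal steps to low-dimensional root finding. We add the observation that the search of Megiddo (1984) also handles the indefinite $W$ arising from (2).

Thus the announced linear cost of the $\ell_1$ update is attainable for fixed $k$, with a different solver. The constant grows rapidly with $k$.

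## 5 Conclusion

For fixed rank $r$, a diagonal-plus-low-rank Lasso path has $\Theta(n^{r+1})$ segments in the worst case. For CompAdaGrad, following the path can take $\Theta(n^{2k+1})$ steps, although its endpoint can be found in time $O(n)$.

Two questions remain open. For the SRHT with fixed $k$, we have only placed the exponent between $2k-5$ and $2k+1$. Also, the first bound in (3) is exact for $r\in\{0,1,n-1\}$, and we do not know whether it is exact for other ranks.

## A Proofs

### A.1 Proof of the upper bound

*Proof of Theorem 2.* By (1), the sign of $x_i(\lambda)$ records whether the $i$th entry of $(c-Wx(\lambda))/\lambda$ is below $-1$, in $[-1,1]$, or above $1$. This vector lies in the space $\mathrm{span}(c)+\mathrm{range}(W)$, which has dimension $d\le r+1$.

Choose one point of this space for each pattern that occurs in it. After widening $[-1,1]$ slightly, these points lie in distinct open cells of an arrangement of at most $n$ pairs of parallel hyperplanes. Inserting one pair at a time shows that the largest number of cells satisfies
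$$C(n,d)\le C(n-1,d)+2C(n-1,d-1),\qquad C(0,d)=C(n,0)=1 .$$
Hence $C(n,d)\le\sum_{i\le d}2^i\binom ni$, which is at most $(2en/d)^d$ for $1\le d\le n$.

The set of patterns is closed under negation. As in Mairal and Yu (2012), the path cannot contain two opposite nonzero patterns. Indeed, let $y(t)$ minimize $\frac12y^TAy-t\langle c,y\rangle+\|y\|_1$. Then $y$ is odd, $y(t)=t\,x(1/t)$ for $t>0$, and each sign vector occupies an interval of $t\in\mathbb R$. If a pattern and its opposite both occur at positive $t$, the pattern also occurs at negative $t$. It then occurs at $t=0$, so it is zero. Thus $2\,\mathrm{seg}(A,c)-1\le C(n,d)$. ∎

### A.2 Three lemmas

The first lemma lets us prescribe which coordinates may switch. Partition $[n]$ into *hinges* $\mathcal H$, *background* coordinates $\mathcal B$, and *off* coordinates $\mathcal O$. Fix thresholds $t_i$ for $i\in\mathcal H\cup\mathcal B$. A set $\mathcal S\subseteq\mathcal H$ is *attained* if some $\theta\in\mathbb R$ and some $x$ supported on $\mathcal S\cup\mathcal B$ satisfy
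$$x_i>0\ \text{ on }\mathcal S,\qquad (Ax)_i=\theta-t_i\ \text{ on }\mathcal S\cup\mathcal B,\qquad (Ax)_i>\theta-t_i\ \text{ on }\mathcal H\setminus\mathcal S. \tag{4}$$

**Lemma 8.** *If $A\succ0$ and $m$ sets are attained, then $(A,c)$ has at least $m$ strict sign vectors for some $c$.*

*Proof.* Fix a witness $(\theta,x)$ for each set. Choose a multiple $x^0$ of $1_{\mathcal B}$ such that every $x+x^0$ is positive on $\mathcal B$. Put $c_i=(Ax^0)_i+\Lambda-t_i$ on $\mathcal H\cup\mathcal B$ and $c_i=(Ax^0)_i$ on $\mathcal O$.

At $\lambda=\Lambda-\theta$, the residual $c-A(x+x^0)$ equals $\lambda$ on $\mathcal S\cup\mathcal B$. For large $\Lambda$ it lies in $(-\lambda,\lambda)$ elsewhere. So (1) holds strictly with support $\mathcal S\cup\mathcal B$. ∎

Next consider systems made of linear equations and equations of the form $\xi=(\text{affine function})_+$. The *active set* of a solution lists the arguments of $(\cdot)_+$ that are positive. A solution is *regular* if no argument is zero and the linear equations obtained by freezing its active set are independent. Independent linear equations have a nearby solution after a small change of coefficients. A regular solution therefore persists, with the same active set.

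Arrange variables in levels $0,\dots,L$, where level $j$ consists of $w_j,\xi_{j1},\dots,\xi_{jN}$. A *cascade* is a family of systems, indexed by $\varepsilon>0$, of the form
$$\begin{aligned}&\xi_{ji}=(p_{ji}w_j+p'_{ji}w_{j+1}-t_{ji})_+&&(0\le j\le L,\ 1\le i\le N),\\&\varepsilon Z_{j-1}+F_j+R_{j+1}=f_j&&(1\le j\le L).\end{aligned} \tag{5}$$
Here $Z_j,F_j,R_j$ are linear forms in the variables of level $j$, and terms of level $L+1$ are absent. The constants $t,f$ are ours to choose. We require two conditions.

- **(C1)** All other coefficients converge as $\varepsilon\to0$, and each $p_{ji}$ has a nonzero limit $\bar p_{ji}$.
- **(C2)** For $j<L$, take the limit of $Z_j$ and substitute $\xi_{ji}=(\bar p_{ji}(w_j-y_i))_+$, where $y_1<\dots<y_{N+1}$. Its slopes on the $N$ intervals $(y_i,y_{i+1})$ are nonzero and alternate in sign.

The slopes in (C2) do not depend on the positions of the $y_i$.

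**Lemma 9.** *For every sufficiently small $\varepsilon$ there are $t,f$ such that the cascade has regular solutions with $N^{L+1}$ different active sets.*

*Proof.* First use the limiting coefficients, and consider
$$\xi_{ji}=(\bar p_{ji}(w_j-y_{ji}))_+,\qquad Z_{j-1}+F_j=\bar f_j. \tag{6}$$
Here $Z_j$ and $F_j$ are functions of $w_j$ alone. Let $\sigma_{ji}$ be the slopes in (C2), and put $\sigma_{Li}=1$. For numbers $a_j>0$, define
$$y_{j1}=0,\qquad y_{j,i+1}=y_{ji}+a_j/|\sigma_{ji}| .$$
For $j<L$, alternation implies that $Z_j$ maps each of its $N$ open intervals onto the same open interval $J_j$, of length $a_j$. Also $F_j=O(a_j)$ on the intervals of level $j$. Let $\bar f_j$ be the midpoint of $J_{j-1}$. Choose $a_0=1$, and then $a_1,a_2,\dots$ successively small enough that $\bar f_j-F_j\in J_{j-1}$ on all intervals of level $j$.

Select any one interval at each level, and pick $w_L$ in its interval. For $j=L,\dots,1$, equation $j$ of (6) then has a solution $w_{j-1}$ in the selected interval. The equations are triangular in $w_0,\dots,w_{L-1}$ with nonzero diagonal, so the solution is regular. Different selections give different active sets.

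In (5), now take $t_{ji}=\varepsilon^j\bar p_{ji}y_{ji}$ and $f_j=\varepsilon^j\bar f_j$. Write each variable of level $j$ as $\varepsilon^j$ times a new variable, and divide the equations with index $j$ by $\varepsilon^j$. The terms $p'_{ji}w_{j+1}$ and $R_{j+1}$ acquire a factor $\varepsilon$, while $Z_{j-1}$ loses its factor. The system therefore converges to (6), and the $N^{L+1}$ regular solutions persist. ∎

The last lemma turns a matrix into a run of the algorithm.

**Lemma 10.** *Let $A=\Pi^TK\Pi+P^\perp DP^\perp\succ0$, with $K\succ0$ and $D\succeq0$ diagonal. Suppose $D^2=\mathrm{diag}(\sum_hhh^T)$ for finitely many vectors $h\in\ker\Pi$. If $(A,c)$ has $m$ strict sign vectors, then $\mathrm{steps}(\Pi)\ge m$.*

*Proof.* Scale $c$ so that all $m$ sign vectors occur strictly at values above $\eta\lambda_0$. List the vectors $h/\tau$ and the $k$ columns of $\Pi^T(\Pi\Pi^T)^{-1}K$. Multiply them all by a number $\kappa>0$ small enough that their $\ell_\infty$ norms are at most $\lambda_0$.

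Present this list $T$ times as gradients, and then present $-c/\eta$. The loss $(1+\langle g,x\rangle)_+$ has gradient $g$ at the origin, and by (1) the iterate stays at the origin until the last update. That update has linear term $c$.

As $T\to\infty$, its matrix satisfies $A_t/(\kappa\sqrt T)\to A$. Scaling the matrix does not change sign vectors, and strict sign vectors persist. So all $m$ are traversed when $T$ is large. ∎

Write $\pi_i$ for the columns of $\Pi$ and $d_i$ for the diagonal entries of $D$. The condition on $D$ holds if the coordinates with $\pi_i\ne0$ can be paired into *twins* $i,i'$ having equal $\pi$ and equal $d$. Use $h=d_i(e_i-e_{i'})$ for each pair, and $h=d_ie_i$ when $\pi_i=0$.

### A.3 Proofs for diagonal-plus-low-rank matrices

Let $(q_1,q_2,q_3,\dots)=(1,-2,2,-2,\dots)$. Its partial sums are $1,-1,1,\dots$.

*Proof of Theorem 3(a).* Put $\gamma'=(s^3N)^{-1/2}$ and $\gamma=(1+1/s)/\sqrt{sN}$. With the convention $e_0=0$, give hinge $(j,i)$ the column $\gamma b_{ji}$ in $X$, where
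$$b_{ji}=(1-\varepsilon q_i)e_j+\varepsilon q_ie_{j+1}\quad(0\le j<r),\qquad b_{ri}=e_r .$$
For each $j\in[r]$, take $s^2N$ background columns $\gamma'e_j$ with a common threshold $t'_j$. All remaining columns are zero and off. As $\varepsilon\to0$, the matrix $XX^T$ tends to $(1/s+N\gamma^2)I\preceq(5/s)I$.

Let $z=Xx$, $w_0=\theta$ and $w_j=\theta-\gamma z_j$. For $A=I+X^TX$, conditions (4) say that
$$x_{ji}=\big((1-\varepsilon q_i)w_j+\varepsilon q_iw_{j+1}-t_{ji}\big)_+\quad(j<r),\qquad x_{ri}=(w_r-t_{ri})_+,$$
with nonzero arguments, and that each background coordinate in direction $j$ equals $\theta-t'_j-\gamma'z_j$.

Substitute these into $z=Xx$. Since $s^2N\gamma'=\sqrt{sN}$ and $1+s^2N\gamma'^2=\gamma\sqrt{sN}$, the result is
$$\sqrt{sN}\,w_j+\gamma\sum_{l,i}(b_{li})_j\,x_{li}=\sqrt{sN}\,t'_j\qquad(1\le j\le r).$$
This is a cascade with $L=r$ and $Z_j=\gamma\sum_iq_ix_{ji}$, whose slopes alternate between $\gamma$ and $-\gamma$. Lemmas 9 and 8 complete the proof. ∎

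*Proof of Theorem 3(b).* Rescaling coordinates turns a weighted $\ell_1$ norm into the unweighted one and preserves the form diagonal plus rank one. So it suffices to consider, for $t>0$, the objective
$$n\sum_iy_i^2-\tfrac12\Big(\sum_iy_i\Big)^2-t\langle c,y\rangle+\sum_i\lambda_i|y_i|$$
in at most $n$ variables. Its quadratic part is positive definite.

Let $z=\sum_iy_i$. The sign of $y_i$ is determined by the position of its argument $tc_i+z$ relative to $\pm\lambda_i$. On a segment with support $\mathcal S$,
$$z'(t)=\frac{\sum_{i\in\mathcal S}c_i}{2n-|\mathcal S|}.$$

We add variables one at a time. Suppose the first $m-1$ have distinct $c_i$ and are all eventually positive. Choose a new value $c_m$ so negative that $c_m+z'<0$ for every support, and that $c_i+z'<0$ for every $i$ whenever $m\in\mathcal S$. Choose $\lambda_m$ so large that variable $m$ enters after all previous breakpoints, and after all times $(\lambda_i+\lambda_j)/|c_i-c_j|$ with $i<j<m$.

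Variable $m$ enters with a negative sign and stays active. Every earlier argument then decreases through both of its thresholds. No two of these crossings coincide, by the choice of entry time. This adds $2m-1$ segments and ends with all variables negative. Negating $c$ restores the hypothesis. The total is $1+\sum_{m\le n}(2m-1)=n^2+1$. ∎

*Proof of Corollary 4.* By scaling we may take $\lambda_2=1$. Here $c=X^Ty$ lies in the range of $W=X^TX$, so the proof of Theorem 2 applies with $d\le m$.

For the lower bound, take $(X,c)$ from Theorem 3(a) with $r=m-1$, $s=1$ and $N=\lfloor n/2m\rfloor$. (If $N=0$ there is nothing to prove.) Append the row $\omega c^T$ and use the response $(0,\dots,0,1/\omega)$. The linear term is $c$ and the matrix is $I+X^TX+\omega^2cc^T$. The strict sign vectors persist for small $\omega$. ∎

### A.4 Proof for the worst subspace

**Optimality conditions.** Let $A=\Pi^TK\Pi+P^\perp DP^\perp$ with $D\succ0$, and put $\Gamma=\Pi\Pi^T$. Expanding the projectors gives
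$$(Ax)_i=d_ix_i-\langle\pi_i,\bar\nu+d_i\mu\rangle,$$
where $\mu,\bar\nu\in\mathbb R^k$ are determined by
$$\Gamma\mu=\sum_i\pi_ix_i,\qquad \Gamma\bar\nu+(\Pi D\Pi^T+\Gamma K\Gamma)\mu=\sum_id_i\pi_ix_i .$$
In particular $A-D$ has rank at most $2k$.

Fix $\zeta\in\mathbb R^k$ and write $\bar\nu=\nu-\theta\zeta$. Set $t_i=0$ on $\mathcal B$, so that (4) gives $d_ix_i=\theta+\langle\pi_i,\bar\nu+d_i\mu\rangle$ there. Eliminating these coordinates leaves
$$\begin{aligned}
&d_ix_i=\big((1-\langle\pi_i,\zeta\rangle)\theta+\langle\pi_i,\nu+d_i\mu\rangle-t_i\big)_+\qquad(i\in\mathcal H),\\
&S\nu-M\mu+\theta a+\textstyle\sum_{\mathcal H}\pi_ix_i=0,\\
&-M\nu-Q\mu+\theta a'+\textstyle\sum_{\mathcal H}d_i\pi_ix_i=0,
\end{aligned} \tag{7}$$
where
$$S=\sum_{\mathcal B}\frac{\pi_i\pi_i^T}{d_i},\qquad M=\sum_{\mathcal H\cup\mathcal O}\pi_i\pi_i^T,\qquad Q=\sum_{\mathcal H\cup\mathcal O}d_i\pi_i\pi_i^T+\Gamma K\Gamma,$$
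$$a=\sum_{\mathcal B}\frac{1-\langle\pi_i,\zeta\rangle}{d_i}\,\pi_i,\qquad a'=M\zeta+\sum_{\mathcal B}\pi_i .$$
The active set of any regular solution of (7) is attained. We use three facts about this system.

First, every $Q\succ\sum_{\mathcal H\cup\mathcal O}d_i\pi_i\pi_i^T$ comes from some $K\succ0$.

Second, if $S,Q\succ0$, the matrix $\left(\begin{smallmatrix}S&-M\\-M&-Q\end{smallmatrix}\right)$ is invertible. Translating $(\nu,\mu)$ and adjusting the $t_i$ therefore puts arbitrary constants on the right of the two vector equations.

Third, suppose $Q=2S+3M$ and put $u=\nu+\mu$, $v=\nu+2\mu$. Then $\nu+d\mu=(2-d)u+(d-1)v$. Take twice the first vector equation minus the second, and then the second minus the first. This gives the equivalent equations
$$\begin{aligned}
(2S+M)u+\theta(2a-a')+\textstyle\sum_{\mathcal H}(2-d_i)\pi_ix_i&=\text{const},\\
-(S+M)v+\theta(a'-a)+\textstyle\sum_{\mathcal H}(d_i-1)\pi_ix_i&=\text{const}.
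\end{aligned} \tag{8}$$

*Proof of Theorem 5.* The upper bound is Theorem 2 with $r=2k$.

For the lower bound take $\zeta=(1,\dots,1)$. Define hinge $i\in[N]$ at each level as follows.

| Level | Column $\pi$ | Entry $d$ |
|---|---|---|
| $0$ | $\varepsilon q_ie_1$ | $1$ |
| $j$, for $1\le j<k$ | $(1-\varepsilon q_i)e_j+\varepsilon q_ie_{j+1}$ | $1$ |
| $k$ | $e_k$ | $1+\varepsilon q_i$ |
| $2k+1-j$, for $2\le j\le k$ | $(1-\varepsilon q_i)e_j+\varepsilon q_ie_{j-1}$ | $2$ |
| $2k$ | $e_1$ | $2$ |

Give each hinge a twin in $\mathcal O$. The sum of $\pi\pi^T$ over hinges and twins tends to $4NI$. For small $\varepsilon$, we can therefore add $k$ pairs of twins to $\mathcal O$, with $d=1$, to make $M=5NI$ exactly.

Let $b=(5N+1)/2$. For each $j\in[k]$, put in $\mathcal B$ two columns $e_j/2$ with $d=1$, and two columns $-be_j$ with $d=4b(b+1)$. Then
$$a_j=\tfrac12-\tfrac12=0,\qquad a'_j=5N+1-2b=0,$$
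and $S$ is a positive multiple of $I$. We have used $(4k+2)N+6k$ coordinates. Any others are off, with $\pi=0$ and $d=1$. Since $d_i\le2$ on $\mathcal H\cup\mathcal O$, we may take $Q=2S+3M$.

Set $(w_0,\dots,w_{2k})=(\theta,u_1,\dots,u_k,v_k,\dots,v_1)$. By the table, the argument of hinge $i$ at level $j<2k$ is
$$(1-\varepsilon q_i)w_j+\varepsilon q_iw_{j+1}-t_{ji}.$$
At level $2k$ it is $w_{2k}-t_{2k,i}$. The equation of (8) containing $w_j$ consists of a multiple of $w_j$, the hinges of level $j$, and the term $\varepsilon\sum_iq_ix_{j-1,i}$.

Within each level the $d_i$ have a common limit, so (C1) and (C2) hold with $L=2k$. Lemmas 9, 8 and 10 give $\mathrm{steps}(\Pi)\ge N^{2k+1}$. ∎

### A.5 Proofs for a prescribed subspace

*Proof of Theorem 6(a).* Assume $k\ge4$. The proof of Theorem 3(a), with $s=1$, $N=2$ and $r+1=\lfloor k/4\rfloor$, gives a $k\times k$ matrix $A'\succ0$ with $2^{\lfloor k/4\rfloor}$ attained sets.

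Choose a set $J$ of $k$ independent columns of $\Pi$. Let $D=\omega\,\mathrm{diag}(P^\perp)^{1/2}$. This meets the condition of Lemma 10 with the vectors $\omega P^\perp e_i$, and it is positive definite on $\ker\Pi$. For small $\omega>0$,
$$K=\Pi_J^{-T}\big(A'-(P^\perp DP^\perp)_{JJ}\big)\Pi_J^{-1}\succ0 .$$
The resulting $A$ is positive definite and has $A_{JJ}=A'$. Put all coordinates outside $J$ in $\mathcal O$, and apply Lemmas 8 and 10. ∎

*Proof of Theorem 6(b).* Put $\ell=k-2$ and $N=n/2^{k+3}$, an even integer.

**The columns.** Index the Hadamard rows by $\mathbb F_2^{\log_2n}$. The sampled indices are affinely independent except with probability at most $\sum_{j=1}^{k-1}2^{j-1}/n<2^{k-1}/n$. When they are, each pair $\pm\pi$ in $\{\pm1\}^k$ accounts for exactly $n/2^{k-1}$ columns, up to a common scale.

For the purposes of Lemma 10 we may apply invertible row operations to $\Pi$, since these can be absorbed in $K$. We may also negate columns, since this only negates coordinates. Apply the map
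$$\pi\mapsto\big(\pi_1,\ \pi_2,\ (\pi_2-\pi_3)/2,\ \dots,\ (\pi_2-\pi_k)/2\big)$$
to the entries of each column, and make every first entry $1$.

The columns then split into *quartets*, with $8N$ quartets of each type $T\subseteq[\ell]$. A quartet of type $T$ consists of two copies each of $(1,1,1_T)$ and $(1,-1,-1_T)$. Call the first two entries of a vector its *head* and the other $\ell$ its *tail*. Take $\zeta=(1,0,\dots,0)$. The entry $d$ will be constant on each quartet, so every coordinate has a twin.

Let $\Omega=\sum_T1_T1_T^T$, summed over the nonempty intervals $T\subseteq[\ell]$. For $i\le j$ its entries are $\Omega_{ij}=i(\ell+1-j)$. Hence $(\ell+1)\Omega^{-1}$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it.

**The hinges.** There are $2\ell-1$ levels, numbered from $0$. Level $j$ uses $2N$ quartets of type $\{l_j\}$ with entry $d_j$, where
$$(l_j)=(1,\dots,\ell-1,\ \ell,\ \ell-1,\dots,1),\qquad (d_j)=(1,\dots,1,\ \tfrac32,\ 2,\dots,2).$$
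Divide its columns into $N$ batches of eight equal columns, with a common threshold in each batch. Batch $i$ has tail $(-1)^{i-1}e_{l_j}$. Write $E_j=e_{l_j}e_{l_j}^T$ and $\kappa=4N+4$.

**The off coordinates.** Add quartets with $d=1$ to $\mathcal O$ until $\mathcal H\cup\mathcal O$ contains $2N$ quartets of each interval type, together with $N+1$ further quartets of type $\{l_j\}$ for each level $j$. These totals accommodate the hinges and use at most $4N+2$ quartets of any type. The tail block of $M$ satisfies
$$M_{\rm tail}-\kappa\sum_jE_j=8N\,\Omega. \tag{9}$$

**The background.** All other quartets go to $\mathcal B$. For each interval $T\ni1$, give one of them $d=1$, and negate its two columns $(1,-1,-1_T)$. Such a quartet contributes $4\cdot1_T$ to the tails of both $a$ and $a'$. Every other quartet contributes zero to these tails. So both tails equal $4\Omega e_1$.

At least one more background quartet of each interval type remains. For small $\varepsilon$, choose their positive entries $d$ so that the contribution $S^0$ of all interval types to the tail block of $S$ satisfies
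$$S^0+\sum_j(\kappa/d_j)E_j=\Omega/\varepsilon. \tag{10}$$
Give type $\emptyset$ the entry $d=\omega$, and give all remaining types $d=1/\omega$. Take $Q$ block diagonal, with head block $I/\omega$ and
$$Q_{\rm tail}-\kappa\sum_jd_jE_j=(2/\varepsilon+24N)\,\Omega. \tag{11}$$
For small $\varepsilon$ and $\omega$, this $Q$ comes from some $K\succ0$. Also $S\succ0$.

**The limit $\omega\to0$.** Multiply the head rows of the vector equations in (7) by $\omega$. In the limit they say that $\nu$ and $\mu$ have zero heads, while the tail block of $S$ tends to $S^0$. Regular solutions of this limiting system persist for small $\omega$, so it suffices to find those. From now on $\nu$ and $\mu$ denote tails.

Put $w_j=(\nu+d_j\mu)_{l_j}$ and define
$$\xi_{ji}=\big((-1)^{i-1}w_j-t_{ji}\big)_+,\qquad Y_j=8\sum_i(-1)^{i-1}\xi_{ji}-\kappa w_j .$$
With breakpoints ordered as in (C2), the number of active batches alternates between $N/2+1$ and $N/2$. The slopes of $Y_j$ therefore alternate between $4$ and $-4$.

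Level $j$ contributes $(Y_j+\kappa w_j)e_{l_j}/d_j$ to the first vector equation of (7), and $d_j$ times this to the second. Absorbing the terms $\kappa w_j$ replaces $M,S,Q$ by the left sides of (9), (10) and (11). These satisfy $Q=2S+3M$, so (8) becomes
$$\begin{aligned}
(2/\varepsilon+8N)\,\Omega u+4\theta\,\Omega e_1+\sum_j\frac{2-d_j}{d_j}Y_je_{l_j}&=\text{const},\\
-(1/\varepsilon+8N)\,\Omega v+\sum_j\frac{d_j-1}{d_j}Y_je_{l_j}&=\text{const}.
\end{aligned}$$

**The cascade.** Solve for $u$ and $v$, and substitute into $w_j=(2-d_j)u_{l_j}+(d_j-1)v_{l_j}$. These $2\ell-1$ functionals of $(u,v)$ are independent, so the resulting constants $f_j$ are arbitrary. The variable $\theta$ occurs only in the equation for $w_0$, which determines it. For $j\ge1$ we obtain
$$w_j+\varepsilon\sum_{j'}C_{jj'}Y_{j'}=f_j,$$
where
$$C_{jj'}=\frac{(\Omega^{-1})_{l_jl_{j'}}}{d_{j'}}\left(\frac{(2-d_j)(2-d_{j'})}{2+8N\varepsilon}-\frac{(d_j-1)(d_{j'}-1)}{1+8N\varepsilon}\right).$$
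The first factor vanishes if $|l_j-l_{j'}|>1$. The second vanishes if $\{d_j,d_{j'}\}=\{1,2\}$. Hence $C$ is tridiagonal.

For consecutive levels, the first factor is nonzero and the second tends to $\frac12$, $\frac14$, $-\frac12$ or $-1$. We thus have a cascade with $Z_{j-1}=C_{j,j-1}Y_{j-1}$ and $2\ell-1=2k-5$ levels.

Eliminating $u,v,\theta$ preserves independence of the equations. Lemma 9 therefore gives regular solutions of the limiting system with $N^{2k-5}$ active sets. Fix such an $\varepsilon$, take $\omega$ small, and apply Lemmas 8 and 10. ∎

### A.6 Proof of the computational result

We use the multidimensional search of Megiddo (1984). For each dimension $d$ there are constants $a_d,b_d>0$ with the following property. Suppose an oracle reports the position of a hidden point of $\mathbb R^d$ relative to any hyperplane. Given $m$ hyperplanes, $a_d$ oracle calls and $O(m)$ further operations determine the point's position relative to at least $b_dm$ of them.

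*Proof of Theorem 7.* Rescale the coordinates by $D^{1/2}$ and diagonalize the low-rank term. The matrix becomes $I+UU^T-VV^T$, where $U^TV=0$ and $U,V$ have at most $r$ columns in total. Positive definiteness gives $\|V\|<1$. The penalty becomes a weighted $\ell_1$ norm.

Let $x(\alpha,\beta)$ be the corresponding soft thresholding of $c-U\alpha+V\beta$. By (1), it suffices to find a zero of
$$\Phi(\alpha,\beta)=\big(\alpha-U^Tx(\alpha,\beta),\ \ \beta-V^Tx(\alpha,\beta)\big).$$
This map is continuous and piecewise affine, with at most $2n$ breakpoint hyperplanes. On each piece its Jacobian is
$$\begin{pmatrix}I+U^TEU&-U^TEV\\ V^TEU&I-V^TEV\end{pmatrix}$$
for a diagonal zero-one matrix $E$. The symmetric part is at least $(1-\|V\|^2)I$, so $\Phi$ is strongly monotone. Each affine subspace $H$ therefore contains a unique point $w_H$ with $\Phi(w_H)\perp H$. We compute $w_H$ by induction on $d=\dim H$, the case $d=0$ being trivial.

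Let $H'$ be a hyperplane in $H$, with normal $g$ parallel to $H$. Compute $w'=w_{H'}$ recursively. The component of $\Phi(w')$ parallel to $H$ is $\rho g$ for some scalar $\rho$. If $\rho=0$, then $w_H=w'$. Otherwise
$$\rho\,\langle g,w'-w_H\rangle=\langle\Phi(w')-\Phi(w_H),\,w'-w_H\rangle>0,$$
which identifies the side of $H'$ containing $w_H$. This supplies the oracle.

Use the search to resolve a fraction $b_d$ of the breakpoints. If $w_H$ lies strictly on the outer side of a breakpoint, replace that coordinate's soft threshold by its affine piece there. Otherwise remove the breakpoint by extending the zero piece. Sum the coordinates with no remaining breakpoints into one affine map of constant size.

All coordinate slopes remain in $\{0,1\}$, and $\Phi(w_H)$ is unchanged. The new map is thus strongly monotone and has the same solution on $H$. With $m$ breakpoints remaining, the cost satisfies
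$$T(m,d)\le a_dT(m,d-1)+T((1-b_d)m,d)+O(m+1),$$
and a problem without breakpoints is a linear system of constant size. Induction on $d$ gives $T(m,d)=O(m+1)$ for fixed $d$. Taking $H$ to be the whole space finishes the proof. ∎
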